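# Optimal Augmented Hypothesis Testing Across Many Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast of an A/B test's outcome, such as one produced by simulated users, does little for a single test that must stay valid when the forecast is wrong. We determine what such forecasts can do for $K$ independent Gaussian tests, when all declared signs must be correct with probability $1-\alpha$ whatever the effects and the predictions. (1) For categorical predictions, we give one procedure that always makes every declaration of the Bonferroni test and is asymptotically as powerful as *every* valid procedure, including one designed with full knowledge of the joint law of predictions and effects. The consistency-robustness trade-off of a single test therefore disappears. (2) We compute the exact first-order gain. Perfect predictions cut the sample size by 75%, and no predictions do better on a fixed share of the experiments. For Gaussian prediction errors we obtain the entire optimal curve. It has three regimes. Once the error variance exceeds about $0.69$ times the sampling variance, it equals what an analyst who fully trusts the prediction model would obtain.

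## 1 Introduction

An organization that relies on A/B tests pays for them in users and in time, and it rarely runs only one. Persona-based LLM simulation offers a cheap forecast for each test, with no guarantee of accuracy. Benomar, Al Marjani, Missault and Mansour (2026) ask for tests that gain from good predictions and withstand bad ones. Given a predicted sign, they shift the error budget of a Z-test toward one tail, and prove consistency $(1+\lambda)/2$ and robustness $1-\lambda$.

For one experiment there is little more to gain. By the Neyman–Pearson lemma, no population-level prediction can improve on the one-sided Z-test. At level 5% and power 80%, this caps the saving at 21% of the sample, and any saving costs power when the prediction is wrong.

With many experiments, the human data also reveal how reliable the predictor is. This raises three questions. How much can predictions save without weakening the error guarantee? How does the saving depend on the prediction error? Can one procedure obtain it without knowing that error? We answer all three for familywise error control.

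**Learning-augmented algorithms.** Consistency, robustness and smoothness are the criteria of Lykouris and Vassilvitskii (2018) and Purohit et al. (2018). Kania et al. (2026) study a single high-dimensional test aided by black-box predictions. Here every experiment needs its own decision.

**Prediction-Powered Inference (PPI).** Individual-level predictions reduce the variance within an experiment (Angelopoulos et al., 2023; Ji et al., 2025), at a finite-sample cost analyzed by Mani et al. (2025). They require matching predictions to users. We use population-level predictions, which do not, and we take the standard errors as given.

**Optimal multiple testing.** Side information is usually turned into weights (Spjøtvoll, 1972; Dobriban et al., 2015; Ignatiadis and Huber, 2021). Plug-in procedures estimate the number of true nulls (Hochberg and Benjamini, 1990; Finner and Gontscharuk, 2009). The optimality results we know for familywise control concern restricted families of rules, maximin criteria (Lehmann et al., 2005), or a specified alternative (Rosset et al., 2022). We compare one procedure with all valid procedures, under all laws at once.

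**Empirical Bayes and deconvolution.** Armstrong et al. (2022) obtain shrinkage intervals by relaxing coverage to hold on average, whereas we keep simultaneous coverage. Our procedure combines three known ideas: maximizing over a preliminary confidence set (Berger and Boos, 1994), optimizing over the mixing measures that fit the data (Brennan et al., 2020; Ignatiadis and Wager, 2022), and the slack in Bonferroni's inequality (Šidák, 1967). The analysis draws on the Hellinger modulus of Donoho and Liu (1991) and its treatment by complex interpolation in Polyanskiy and Wu (2019).

### 1.1 Contributions and Organization

*(1) Categorical predictions.* Theorem 2.1 gives a procedure that is exactly valid, dominates Bonferroni on every data set, and is asymptotically most powerful uniformly over joint laws of predictions and effects. To our knowledge, this is new even without predictions.

*(2) Effect-size predictions.* Theorem 3.1 shows that the gain is at most a factor of four. Theorem 3.2 gives the exact gain for each Gaussian error variance, and shows that the factor of four is attained. Corollary 3.3 gives the optimal length of simultaneous confidence intervals.

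Validity and robustness hold in finite samples. The optimality statements are asymptotic and converge logarithmically. All proofs are in the appendices.

## 2 Hypothesis testing with categorical predictions

**Problem setup.** There are $K\ge3$ experiments with independent statistics $Z_i\sim\mathcal N(\theta_i,1)$. An effect $\delta_i$ measured on $n$ users with noise level $\sigma$ gives $\theta_i=\sqrt n\,\delta_i/\sigma$. Experiment $i$ comes with a prediction $X_i\in\{1,\dots,J\}$, where $J\le K$. This can be a sign, a win/tie/loss forecast, a rounded effect size, or the votes of several models. *Group $j$* consists of the $K_j$ experiments with $X_i=j$.

A procedure, possibly randomized, declares $\theta_i>0$, declares $\theta_i<0$, or abstains, for each $i$. It is **valid** if, for all fixed effects and predictions, it makes a false declaration with probability at most $\alpha$.

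Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. The Bonferroni test declares the sign of $Z_i$ when $|Z_i|>\bar\Phi^{-1}(\alpha/(2K))$.

**Audited Bonferroni procedure.** For a finite measure $G$ on $\mathbb R$, write
$$
f_G(y)=\int\varphi(y-\theta)\,G(d\theta),\qquad f_G(I)=\int_If_G,\qquad V_G(t)=\int_{\theta\le0}\bar\Phi(t-\theta)\,G(d\theta).
$$
If $G$ counts the effects in a group, then $V_G(t)$ is the expected number of false positive declarations at threshold $t$. Let $N_j(I)$ be the number of statistics of group $j$ in $I$, and set
$$
w=\sqrt2+\sqrt{\log(8K^4/\alpha^2)},\qquad z_0=\bar\Phi^{-1}(\alpha/4),\qquad a=\frac{\alpha^2}{16J}.
$$
In each group, the procedure has three steps.

1. Let $\mathcal G_j$ be the set of measures $G$ of mass $K_j$ such that $|\sqrt{N_j(I)}-\sqrt{f_G(I)}|\le w$ for every interval $I$.
2. Let $t_j^+$ be the least $t\ge z_0$ such that $V_G(t)\le\frac{\alpha K_j}{2K}+a$ for all $G\in\mathcal G_j$. Define $t_j^-$ in the same way from the statistics $-Z_i$.
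3. Declare $\theta_i>0$ if $Z_i>t_j^+$, and $\theta_i<0$ if $Z_i<-t_j^-$.

Maximizing $V_G(t)$ over $\mathcal G_j$ is a linear program in $G$. The procedure corrects only for the nulls that the data cannot rule out.

**Performance guarantees.** To measure power, let the pairs $(X_i,\theta_i)$ be i.i.d. from an arbitrary law $\Pi$, which may depend on $K$. Let $M_j=K\,\Pi(X=j)$ be the expected size of group $j$. A competitor may be tailored to $\Pi$, but it must be valid.

**Theorem 2.1 (Optimality for every prediction law).** *There is a universal constant $C_0$ such that the audited procedure satisfies the following.*

*(i) **Validity.** It is valid.*

*(ii) **Robustness.** For all data and predictions, it makes every declaration of the level-$\alpha$ Bonferroni test.*

*(iii) **Optimality.** Let $\Lambda=J\log(K)/\alpha$. For every $\Pi$ and every valid competitor, the following holds with probability at least $1-\alpha-C_0/\log K$. In each group with $M_j>1$ and*
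$$
\varepsilon_j:=\frac{C_0\log\Lambda}{\sqrt{\log M_j}}\le1,
$$
*the competitor makes at most $\varepsilon_jM_j$ correct declarations that the audited procedure does not make.*

For fixed $\alpha$ and $\log J=o(\sqrt{\log K})$, only $o(K)$ declarations are missed in total. Knowing the quality of the predictions is then asymptotically worthless. The exceptional probability $\alpha$ is unavoidable, since a valid competitor may declare everything positive with that probability.

## 3 Hypothesis testing with effect-size predictions

We now quantify the optimum. Among $M$ experiments, Bonferroni detects effects with $\theta^2=2\kappa\log M$ when $\kappa>1$, and misses them when $\kappa<1$. Since $\theta^2$ is proportional to $n$, the critical value of $\kappa$ for a procedure is its sample size relative to Bonferroni.

This is the right baseline. If a fixed fraction of the effects are zero, no valid procedure that ignores the predictions has a critical value below $1$. This follows from Lemma A.5 with $J=1$ and $\tilde G_1=G_1$.

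### 3.1 Perfect predictions

**Theorem 3.1 (Limit on consistency).** *Fix $\kappa<1/4$. Let $\theta$ be any deterministic vector, and let $S$ be a set of $M\to\infty$ experiments with $\theta_i^2\le2\kappa\log M$. With probability at least $1-\alpha-o(1)$, any valid procedure makes only $o(M)$ declarations in $S$, even if it was designed for this $\theta$.*

When $S$ is a fixed share of all experiments, predictions of any form therefore save at most 75%. The proof hides $M^{1/4}$ nulls below the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004).

### 3.2 Error scaling

Suppose the simulator predicts a standardized effect $\mu$ for a group, and its errors are $\mathcal N(0,\tau^2)$. Thus $\tau$ is the prediction error in units of the standard error. Set $\kappa^*(0)=1/4$. For $\tau>0$, define $\rho>0$ by $\cosh2\rho=1+\tau^{-2}$, and let
$$
\kappa^*(\tau)=\frac{\tau^2}{1+\tau^2}\;\max_{0\le s\le1}\frac{1-s/2}{1-\tanh\rho\,\tanh(s\rho)}.\tag{1}
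$$

**Theorem 3.2 (Exact smoothness).** *Fix $\tau\ge0$ and $\kappa,c>0$. Let $K\to\infty$ with $J/\alpha=K^{o(1)}$. Suppose that under $\Pi$ some group has expected size $M\ge K^c$ and effects distributed as $\mathcal N(\mu,\tau^2)$, where $\mu>0$ and $\mu^2/(2\log M)\to\kappa$. The other groups are arbitrary.*

*(i) **Achievability.** If $\kappa>\kappa^*(\tau)$, then with probability tending to one the audited procedure makes $(1-o(1))M$ positive declarations in this group.*

*(ii) **Impossibility.** If $\kappa<\kappa^*(\tau)$, then with probability at least $1-\alpha-o(1)$ any valid procedure makes only $o(M)$ positive declarations in this group.*

The procedure knows neither $\mu$ nor $\tau$, nor that the errors are Gaussian.

An analyst who fully trusts the model expects $M^{1-\kappa(1+\tau^{-2})+o(1)}$ false declarations at threshold $\mu$. That analyst's critical value is thus $\tau^2/(1+\tau^2)$, and the maximum in (1) is the price of staying valid when the model is wrong.

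The denominator in (1) is convex in $s$. Comparing it with its tangents at $s=0$ and $s=1$ gives three regimes.

- If $\rho\tanh\rho\le1/2$, that is $\tau^2\ge0.69\ldots$, then $\kappa^*=\tau^2/(1+\tau^2)$ and validity costs nothing to first order.
- If $\rho\tanh\rho\ge1$, that is $\tau^2\le0.219\ldots$, then $\kappa^*=(1+2\tau^2)/(4+4\tau^2)$.
- In between, the maximizer is interior.

### 3.3 Simultaneous confidence intervals

The same curve governs real-valued predictions $\hat\theta_1,\dots,\hat\theta_K$, with no grouping.

**Corollary 3.3.** *Fix $\alpha$. There are intervals, computed from $Z$ and $\hat\theta$ alone, that cover all $\theta_i$ simultaneously with probability at least $1-\alpha$ for every $\theta$, and are never longer than the level-$\alpha/2$ Bonferroni intervals. If the errors $\theta_i-\hat\theta_i$ are i.i.d. $\mathcal N(0,\tau^2)$, then with probability tending to one all but $o(K)$ of them have half-length at most*
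$$
(1+o(1))\sqrt{2\kappa^*(\tau)\log K}.
$$
*For any intervals with this coverage guarantee, with probability at least $1-2\alpha-o(1)$, all but $o(K)$ have half-length at least $(1-o(1))\sqrt{2\kappa^*(\tau)\log K}$.*

## 4 Numerical comparison

A natural existing competitor is plug-in Bonferroni within the group, which estimates the number of nulls by $2(1+\#\{i:Z_i\le0\})$. For $\kappa<1$, this estimate is $M^{1-\kappa/(1+\tau^2)+o(1)}$, so its critical value is $(1+\tau^2)/(2+\tau^2)$. The table evaluates the limiting relative sample sizes; it does not report simulations.

| Error variance $\tau^2$ | 0 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Bonferroni | 1 | 1 | 1 | 1 | 1 |
| Plug-in Bonferroni within groups | 0.500 | 0.524 | 0.600 | 0.667 | 0.750 |
| **Audited procedure (optimal)** | **0.250** | **0.273** | **0.355** | **0.500** | **0.667** |
| Trusting the model (not valid) | 0 | 0.091 | 0.333 | 0.500 | 0.667 |

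## 5 Conclusion

Across many experiments, one procedure extracts asymptotically all the value of categorical predictions while keeping exact validity and every Bonferroni declaration. On a fixed share of the experiments, the gain is at most a factor of four in sample size, and (1) gives it exactly for Gaussian errors.

The results rely on independent Gaussian statistics with known variance, and we have not tuned the constants for moderate $K$. They do not cover false discovery rates. Nor do they cover sequential sampling, which is known to reduce the cost of multiplicity (Malloy and Nowak, 2014).

## References

- Angelopoulos, Bates, Fannjiang, Jordan, Zrnic (2023). Prediction-powered inference. *Science*.
- Armstrong, Kolesár, Plagborg-Møller (2022). Robust empirical Bayes confidence intervals. *Econometrica*.
- Aronszajn (1950). Theory of reproducing kernels. *Trans. AMS*.
- Benomar, Al Marjani, Missault, Mansour (2026). Augmented hypothesis testing with persona-based LLM simulations. arXiv:2609.24629.
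- Berger, Boos (1994). P values maximized over a confidence set for the nuisance parameter. *JASA*.
- Brennan, Vinayak, Jamieson (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.
- Dobriban, Fortney, Kim, Owen (2015). Optimal multiple testing under a Gaussian prior on the effect sizes. *Biometrika*.
- Donoho, Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Finner, Gontscharuk (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *JRSS B*.
- Hochberg, Benjamini (1990). More powerful procedures for multiple significance testing. *Stat. Med.*
- Ignatiadis, Huber (2021). Covariate powered cross-weighted multiple testing. *JRSS B*.
- Ignatiadis, Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *JASA*.
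- Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*
- Ji, Lei, Zrnic (2025). Predictions as surrogates. arXiv:2501.09731.
- Kania, Chakraborty, Kennedy, Wasserman, Balakrishnan (2026). Optimal inference with black-box predictions. arXiv:2608.10155.
- Lehmann, Romano, Shaffer (2005). On optimality of stepdown and stepup multiple test procedures. *Ann. Statist.*
- Lykouris, Vassilvitskii (2018). Competitive caching with machine learned advice. *ICML*.
- Malloy, Nowak (2014). Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*.
- Mani, Xu, Lipton, Oberst (2025). No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.
- Polyanskiy, Wu (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Purohit, Svitkina, Kumar (2018). Improving online algorithms via ML predictions. *NeurIPS*.
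- Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Rosset, Heller, Painsky, Aharoni (2022). Optimal and maximin procedures for multiple testing problems. *JRSS B*.
- Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- Spjøtvoll (1972). On the optimality of some multiple comparison procedures. *Ann. Math. Statist.*

## A Categorical predictions

Write $L=\log K$ and $\mathsf H^2(G,G')=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2$. Under $\Pi$, let $G_j=K\,\Pi(X=j,\theta\in\cdot)$. The letter $C$ denotes universal constants.

Two measures of mass at most $K$ are *close* if $|\sqrt{f_G(I)}-\sqrt{f_{G'}(I)}|\le2w$ for every interval $I$. By the triangle inequality in $L^2(I)$, the bound $\mathsf H(G,G')\le2w$ implies closeness.

We twice use the maximum principle in the following form: a subharmonic function bounded above is at most the integral of its boundary values against harmonic measure (Ransford, 1995, Chapter 4).

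### A.1 Preliminary lemmas

**Lemma A.1 (Counts).** *Suppose the effects and predictions are either fixed or i.i.d. With probability at least $1-\alpha^2/(4K)$, we have $|\sqrt{N_j(I)}-\sqrt{\mathbb EN_j(I)}|\le w$ for all $j$ and all intervals $I$.*

*Proof.* Let $N$ be a sum of independent Bernoulli variables with mean $m$. The Chernoff exponent at level $b$ is at least $b\log(b/m)-b+m\ge(\sqrt b-\sqrt m)^2$. Hence $\mathbb P(|\sqrt N-\sqrt m|>u)\le2e^{-u^2}$.

For each $j$, cut the line into $K$ cells, each of expected count at most one. Apply this bound with $u=w-\sqrt2$ to all unions of consecutive cells. The failure probability is at most $2K^3e^{-u^2}=\alpha^2/(4K)$. Any interval lies between two such unions, the smaller possibly empty, whose expected counts differ from its own by at most $2$. ∎

Under $\Pi$, call this event $\mathcal E$. On $\mathcal E$, every member of $\mathcal G_j$ is close to $G_j$.

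**Lemma A.2 (From intervals to points).** *Let $G,G'$ be close and $\nu=G'-G$. With $D=Cw^2L^{3/2}$,*
$$
|f_\nu(y+z)|\le D\big(1+\sqrt{f_G(y)}\big)\qquad\text{for }y\in\mathbb R,\ z\in\mathbb C,\ |z|\le\tfrac12L^{-3/2}.
$$

*Proof.* Let $h=L^{-1/2}$ and $|y'-y|\le h$. If $|\theta-y'|\le\sqrt{2L}$, then $\varphi(y'-\theta)\le e^2\varphi(y-\theta)$. The remaining $\theta$ contribute at most $1$ to $f_G(y')$. Thus $f_G(y')\le e^2f_G(y)+1$.

Consider the entire function $P(z)=\int_y^{y+z}f_\nu$. Closeness gives $|P|\le B:=Cw^2(1+\sqrt{f_G(y)})$ on $[-h,h]$, where $B\ge1$. Since $|\varphi(x+ib)|=\varphi(x)e^{b^2/2}$, we also have $|P|\le2K$ on the disc $|z|\le h$.

In either half-disc, the harmonic measure of the arc at $z$ is at most $2|z|/h$. Applying the maximum principle to $\log|P|$ gives $|P(z)|\le B(2K)^{2|z|/h}$. This is at most $CB$ for $|z|\le h/L$. Cauchy's estimate for $P'$ concludes. ∎

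**Lemma A.3 (Local perturbation).** *Let $K$ be large and $\alpha\ge1/K$. Put $R=4L^2$ and $\omega(\theta)=e^{-\theta^2/(2R^2)}$. If $G,G'$ are close and $0<\varepsilon<1$, then*
$$
\mathsf H^2\big(G,\,(1-\varepsilon\omega)G+\varepsilon\omega G'\big)\le\varepsilon L^8.
$$

*Proof.* Let $\nu=G'-G$ and $q=f_{\omega\nu}$. The left side is at most $\varepsilon\int\min(|q|,q^2/f_G)$.

For $U\sim\mathcal N(0,R^{-2})$ we have $\omega(\theta)=\mathbb Ee^{iU\theta}$, so
$$
q(y)=\mathbb E\big[e^{iUy-U^2/2}f_\nu(y+iU)\big].
$$
The integrand is bounded by $K$, and $\mathbb P(|U|>\frac12L^{-3/2})\le2K^{-2}$. Lemma A.2 then gives $|q|\le2D(1+\sqrt{f_G})$. Treating $f_G\le1$ and $f_G>1$ separately, we get $\min(|q|,q^2/f_G)\le16D^2=O(L^5)$.

The range $|y|\le4R\sqrt L$ therefore contributes $O(L^{7.5})$. Outside this range, $\int|q|\le2K\big(\omega(2R\sqrt L)+2\bar\Phi(2R\sqrt L)\big)\le1$. ∎

**Lemma A.4 (Posterior budget).** *Let the pairs $(X_i,\theta_i)$ be independent. For a valid procedure, let $B$ be the sum of the posterior probabilities that its declarations are false. Then $\mathbb P(B>A)\le\alpha+e^{-A}$ for all $A>0$.*

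*Proof.* Given the data and the procedure's randomization, the effects are independent. So all declarations are correct with conditional probability at most $e^{-B}$. Hence $\alpha\ge(1-e^{-A})\,\mathbb P(B>A)$. ∎

**Lemma A.5 (Hidden nulls).** *Let $\tilde G_j$ be finite measures with $\sum_j\mathsf H^2(G_j,\tilde G_j)\le\eta^2<1$. Under $\Pi$, with probability at least $1-\alpha-e^{-A}-2\eta$, a valid procedure satisfies*
$$
\#\{i:X_i=j,\ Z_i\le t,\ i\text{ declared positive}\}\le\frac{A(\sqrt{M_j}+1)^2}{V_{\tilde G_j}(t)}
$$
*for all $j$ and $t$, together with the mirror bounds for negative declarations.*

*Proof.* Normalize $(\tilde G_j)_j$ to a law $\tilde\Pi$. The root densities of $(X,Z)$ under $\Pi$ and $\tilde\Pi$ are within $2\eta/\sqrt K$ in $L^2$. Squared Hellinger distance is subadditive over products, so the two laws of the full data are within $2\eta$ in total variation.

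Under $\tilde\Pi$, let $\pi_j(y)=\mathbb P(\theta\le0\mid X=j,Z=y)$. Its odds are
$$
\int_{\theta\le0}e^{y\theta-\theta^2/2}\,d\tilde G_j\Big/\int_{\theta>0}e^{y\theta-\theta^2/2}\,d\tilde G_j,
$$
so $\pi_j$ is nonincreasing. Consequently
$$
V_{\tilde G_j}(t)=\int_t^\infty\pi_jf_{\tilde G_j}\le\pi_j(t)\,\tilde G_j(\mathbb R)\le\pi_j(t)(\sqrt{M_j}+1)^2.
$$
Each declaration being counted adds at least $\pi_j(t)$ to $B$. Apply Lemma A.4 under $\tilde\Pi$ and transfer the event to $\Pi$. ∎

### A.2 Proof of Theorem 2.1

**(i): Validity.** Fix the effects and predictions, and let $G_j^0=\sum_{i:X_i=j}\delta_{\theta_i}$. By Lemma A.1, $G_j^0\in\mathcal G_j$ for all $j$, except with probability $\alpha^2/(4K)\le\alpha^2/8$. On this event, our thresholds are at least the deterministic thresholds obtained by replacing $\mathcal G_j$ with $\{G_j^0\}$.

With those deterministic thresholds, false declarations are independent events. Their probabilities satisfy $p_i\le2\bar\Phi(z_0)=\alpha/2$ and $\sum_ip_i\le\alpha+\alpha^2/8$. Put $b=1-\alpha/2$. Concavity of $\log(1-p)$ gives
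$$
\prod_i(1-p_i)\ge b^{2+\alpha/4}\ge b^2-\tfrac\alpha4b^2\log(1/b)\ge1-\alpha+\alpha^2/8,
$$
using $b^2\log(1/b)\le\alpha/2$. The total error probability is at most $\alpha$.

**(ii): Robustness.** Every $G\in\mathcal G_j$ has $V_G(t)\le K_j\bar\Phi(t)$. The Bonferroni threshold is at least $z_0$, so it is feasible in step 2.

**(iii): Optimality.** Taking $C_0$ large, we may assume that $K$ is large and that some group qualifies. Then $\log\Lambda\le\sqrt L$, so $\alpha\ge1/K$ and $w^2=O(L)$. Every qualifying group has $M_j\ge\Lambda^{C_0^2}$. We describe the positive direction; the negative one is its mirror image.

For a qualifying group, let $b_j=\frac14\sqrt{\log M_j}\ge z_0$. Let $T_j$ be the least $t\ge b_j$ such that $V_G(t)\le a$ for every $G$ close to $G_j$. On $\mathcal E$ we have $t_j^+\le T_j$, so only experiments with $Z_i\le T_j$ can be missed.

*Case 1: $T_j=b_j$.* We first show that $G_j((0,2b_j])\le\sqrt{M_j}$. Suppose not, and set $m=M_j^{1/8}$ and $G'=(1-m/M_j)G_j+m\delta_0$. Jensen's inequality and the identity $\int\varphi^2/\varphi(\cdot-\theta)=e^{\theta^2}$ give
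$$
\mathsf H^2(G_j,G')\le m^2\int\frac{\varphi^2}{f_{G_j}}\le m^2M_j^{-1/2}e^{4b_j^2}=1.
$$
So $G'$ is close to $G_j$. But $V_{G'}(b_j)\ge m\bar\Phi(b_j)>a$, a contradiction.

The expected number of experiments in the group with $\theta_i>0$ and $Z_i\le b_j$ is therefore at most $\sqrt{M_j}+M_j\bar\Phi(b_j)\le2M_j^{31/32}$. By Markov's inequality, this number exceeds $M_j/L$ with probability at most $1/(JL)$.

*Case 2: $T_j>b_j$.* The functions $V_G$ are uniformly Lipschitz, so some $G_j^+$ close to $G_j$ has $V_{G_j^+}(T_j)\ge a/2$. Choose $G_j^-$ likewise for the negative direction. For every group and direction outside Case 2, set $G_j^\pm=G_j$.

With $\varepsilon=1/(JL^{10})$, define
$$
\tilde G_j=(1-\varepsilon\omega)G_j+\tfrac12\varepsilon\omega\,(G_j^++G_j^-).
$$
Lemma A.3 and convexity give $\sum_j\mathsf H^2(G_j,\tilde G_j)\le L^{-2}$. Since $\omega\ge1/2$ on $[-R,R]$,
$$
V_{\tilde G_j}(T_j)\ge\tfrac\varepsilon4\big(\tfrac a2-K\bar\Phi(R)\big)\ge\Lambda^{-11}.
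$$

The function $\bar\Phi(u)e^{u^2/2}$ is decreasing, so $V_G(t-d)\ge e^{dt/2}V_G(t)$ for $0\le d\le t$. Taking $d_j=26\log(\Lambda)/b_j\le1$ yields $V_{\tilde G_j}(T_j-d_j)\ge L^2$.

Apply Lemma A.5 once, with $A=L$ and $\eta=1/L$. With probability at least $1-\alpha-3/L$, in every such group the competitor makes at most $2M_j/L$ positive declarations with $Z_i\le T_j-d_j$, and likewise in the negative direction. Finally, since $f_{G_j}\le M_j$, on $\mathcal E$ we have
$$
N_j\big((T_j-d_j,T_j]\big)\le\big(\sqrt{M_jd_j}+w\big)^2\le4M_jd_j.
$$

Over both directions, at most $4M_j/L+8M_jd_j\le\varepsilon_jM_j$ correct declarations are missed. The failure probabilities sum to at most $\alpha+C/L$. ∎

## B Effect-size predictions

Throughout this appendix, $\ell=\log M$.

### B.1 Proof of Theorem 3.1

Replace each $\theta_i$, $i\in S$, by zero independently with probability $q=M^{-3/4}$. The chi-square divergence of the resulting law of $Z$ from the original law is at most $(1+q^2M^{2\kappa})^M-1\to0$.

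If $|Z_i-\theta_i|\le\ell^{1/4}$, the posterior probability that effect $i$ was replaced is at least
$$
\tfrac12\min\big(1,\,q\,e^{-\theta_i^2/2-\theta_i(Z_i-\theta_i)}\big)\ge M^{-3/4-\kappa-o(1)}.
$$
By Lemma A.4 with $A=\ell$, with probability $1-\alpha-o(1)$ at most $M^{3/4+\kappa+o(1)}=o(M)$ such experiments receive a declaration. This event transfers to the original law. Under that law, with probability tending to one, only $o(M)$ indices in $S$ have $|Z_i-\theta_i|>\ell^{1/4}$. ∎

### B.2 Notation and preliminary lemmas

Use the coordinates $x=\mu-\theta$ and $y=\mu-Z$. The null region becomes $x\ge\mu$. The group has effect measure $G=M\gamma$, where $\gamma=\mathcal N(0,\tau^2)$. Its observation intensity is $f=M\varphi_v$, where $\varphi_v$ is the centered normal density with variance $v=1+\tau^2$. Constants may now depend on the fixed parameters.

Let $r=(1+2\tau^2)^{-1/2}$. For $\tau>0$ we have $r=\tanh\rho$ and $\sinh^2\rho=1/(2\tau^2)$. Define
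$$
\beta^2=\tanh\rho\,\cosh2\rho,\qquad p(s)=\tau^{-2}-\beta^2\tanh(s\rho).
$$
Then $p(s)\ge p(1)=r^2$ on $[0,1]$, and (1) becomes
$$
\kappa^*=\max_{0\le s\le1}\frac{1-s/2}{1+p(s)}.\tag{2}
$$

**Lemma B.1 (Interpolation).** *Let $\tau>0$, $s\in(0,1)$, $\psi\in L^2(\varphi_v)$ and $u=\psi*\varphi$. For $x\ge1$,*
$$
|u(x)|\le Ce^{p(s)x^2/2}\,\|u\|_{L^1(\gamma)}^{1-s}\,\|\psi\|_{L^2(\varphi_v)}^s.
$$

*Proof.* The function $u$ is entire, and Cauchy–Schwarz gives
$$
|u(z)|\le C\|\psi\|_{L^2(\varphi_v)}\exp\big(\tfrac12r^2(\operatorname{Re}z)^2+\tfrac12(\operatorname{Im}z)^2\big).\tag{3}
$$
Put $A=x/\cosh(s\rho)$ and $B=A\sinh\rho$. On the strip $0\le\sigma\le\rho$, let $z=A\cosh(\sigma+i\vartheta)$ and
$$
H(\sigma,\vartheta)=\frac{B^2}2\Big(1+\cos2\vartheta\,\frac{\sinh2(\rho-\sigma)}{\sinh2\rho}\Big).
$$
Since $H$ is harmonic, $W=\log|u(z)|-H$ is subharmonic. It is periodic in $\vartheta$ and bounded above.

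On the side $\sigma=\rho$, the exponent in (3) equals $B^2/2=H$. So $W\le\log(C\|\psi\|_{L^2(\varphi_v)})$ there.

On the side $\sigma=0$, we have $z=A\cos\vartheta$ and $H=z^2/(2\tau^2)$. So $\int_0^\pi e^W\sin\vartheta\,d\vartheta\le C\|u\|_{L^1(\gamma)}$. Since $\sin^{-1/2}\vartheta$ is integrable, Hölder's inequality gives
$$
\int_0^{2\pi}e^{W/3}\,d\vartheta\le C\|u\|_{L^1(\gamma)}^{1/3}.
$$

Harmonic measure at $(s\rho,0)$ gives mass $s$ to the side $\sigma=\rho$. It gives mass $1-s$ to the side $\sigma=0$, with bounded density modulo $2\pi$. The maximum principle and Jensen's inequality yield
$$
W(s\rho,0)\le C+(1-s)\log\|u\|_{L^1(\gamma)}+s\log\|\psi\|_{L^2(\varphi_v)}.
$$
At this point $z=x$, and
$$
H=\frac{x^2}2\tanh\rho\,\frac{\sinh((2-s)\rho)}{\cosh(s\rho)}=\frac{p(s)x^2}2.\qquad∎
$$

For the upper bound we use the functions $F_\xi(x)=\int\xi(y)\sqrt{\varphi(y-x)}\,dy$.

**Lemma B.2 (Squares).** *If $|f_{G'}-f|\le D(1+\sqrt f)$ and $\xi\in L^2(\mathbb R)$, then*
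$$
\int F_\xi^2\,dG'\le\int F_\xi^2\,dG+CD\int\xi^2(1+\sqrt f).
$$

*Proof.* We use the identity $\sqrt{\varphi(y+h-x)\varphi(y-h-x)}=e^{-h^2/2}\varphi(y-x)$. It gives
$$
\int F_\xi^2\,d(G'-G)=2\iint\xi(y+h)\xi(y-h)e^{-h^2/2}(f_{G'}-f)(y)\,dy\,dh.
$$
With Cauchy–Schwarz, the same identity gives $\sqrt{f(y)}\le e^{h^2/4}(f(y+h)f(y-h))^{1/4}$. Substitute this bound, apply Cauchy–Schwarz in $y$, and integrate the remaining Gaussian factors in $h$. ∎

**Lemma B.3 (Test functions).** *Suppose $g:=\kappa-\kappa^*>0$. There are at most $\ell^2+1$ functions $\xi_k$ with $\int\xi_k^2\sqrt f\le1$ and $\int F_{\xi_k}^2\,dG\le1$ such that*
$$
\sum_kF_{\xi_k}(x)^2\ge M^{g/2-o(1)}e^{-x^2/2}\qquad\text{uniformly for }\mu\le x\le\sqrt{2v\ell}.
$$

*Proof.* The functions $F_\xi$ with $\int\xi^2\sqrt{\varphi_v}\le1$ form the unit ball of the Hilbert space with reproducing kernel
$$
\mathcal K(x,x')=\int\sqrt{\frac{\varphi(y-x)\varphi(y-x')}{\varphi_v(y)}}\,dy=C\exp\frac{r^2(x+x')^2-(x-x')^2}8.
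$$
By Aronszajn (1950), a function $F$ lies in this ball whenever $\mathcal K-F\otimes F$ is positive semidefinite. Below, $c_1$ is a small constant.

*The case $\tau=0$.* Here $\mathcal K=Ce^{xx'/2}$. We may take $F_{\xi_k}=c_1M^{-1/4}x^k/\sqrt{2^kk!}$ for $1\le k\le\ell^2$. These vanish on the support of $G$. In the stated range, their squares sum to at least
$$
\tfrac12c_1^2M^{-1/2}e^{x^2/2}\ge M^{2g-o(1)}e^{-x^2/2}.
$$

*The case $\tau>0$.* Let $h_k$ be the Hermite polynomials orthonormal for $\mathcal N(0,1)$, and put
$$
e_k(x)=h_k(\beta x)\,e^{(\tau^{-2}-\beta^2)x^2/4}.
$$
Then $\int e_k^2\,d\gamma=1/(\beta\tau)$. For $\sigma>0$, Mehler's formula reads
$$
\sum_{k\ge0}e^{-2\sigma k}e_k(x)e_k(x')=\frac{\exp\big(\frac18(\tau^{-2}-\beta^2\tanh\sigma)(x+x')^2+\frac18(\tau^{-2}-\beta^2\coth\sigma)(x-x')^2\big)}{\sqrt{1-e^{-4\sigma}}}.
$$
At $\sigma=\rho$, this is a constant multiple of $\mathcal K$. Set $n_k=2\rho k-\ell/2$. We may therefore choose $\xi_k$, satisfying both norm bounds, with
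$$
F_{\xi_k}^2=c_1^2M^{-1}e^{-\max(n_k,0)}e_k^2.
$$

We bound their sum from below by exponential tilting. Fix $x$ and define
$$
\Psi(s)=\log\Big(M^{-1}\sum_{k\ge0}e^{-sn_k}e_k(x)^2\Big)=-\Big(1-\frac s2\Big)\ell+\frac{p(s)x^2}2-\frac12\log(1-e^{-4s\rho}).
$$
Let $s$ minimize $\Psi$ on $[s_0,1]$, where $s_0=\min(g,1/2)$. Give $k$ the law proportional to $e^{-sn_k}e_k(x)^2$. Then $n_k$ has mean $\bar n=-\Psi'(s)=O(\ell)$ and variance $\Psi''(s)=O(\ell)$. With the 1-Lipschitz function $\chi(n)=sn-\max(n,0)$,
$$
\sum_{k\le\ell^2}F_{\xi_k}(x)^2=c_1^2e^{\Psi(s)}\,\mathbb E\big[e^{\chi(n_k)}\mathbf 1\{k\le\ell^2\}\big].
$$

If $s$ is interior, then $\bar n=0$. If $s=1$, then $\bar n\ge0$. If $s=s_0$, then $-\ell/2\le\bar n\le0$. In each case $\chi(\bar n)\ge-g\ell/2$.

By Chebyshev's inequality, $|n_k-\bar n|=O(\sqrt\ell)$ with probability at least $3/4$, and then $k=O(\ell)$. So the sum is at least $\exp(\Psi(s)-g\ell/2-O(\sqrt\ell))$. Finally, (2) and $x\ge\mu$ give
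$$
\Psi(s)+x^2/2\ge(1+p(s))(x^2/2-\kappa^*\ell)\ge(g-o(1))\ell.\qquad∎
$$

### B.3 Proof of Theorem 3.2

**(i): Achievability.** Work on $\mathcal E$, and let $G'$ be any member of the group's set $\mathcal G_j$, written in the new coordinates. Its mass is at most $2M$. By Lemma A.2, $|f_{G'}-f|\le D(1+\sqrt f)$ with $D=M^{o(1)}$. We show that, for some constant $c_2>0$ and uniformly in $G'$,
$$
\int_{x\ge\mu}e^{-x^2/2}\,dG'\le M^{-c_2}.\tag{4}
$$
Let $y_0>0$ solve $f(y_0)=1$, so that $y_0^2=2v\ell-O(1)$. For a small constant $\eta>0$, put $b=\eta\sqrt\ell$ and $x_1=y_0/2+b$.

*Far range.* For $x>x_1$ we have $e^{-x^2/2}\le Ce^{-by_0}\varphi(y_0-x)$. This range contributes at most
$$
Ce^{-by_0}f_{G'}(y_0)\le Ce^{-by_0}(1+2D)\le M^{-\eta}.
$$

*Near range.* Take the functions of Lemma B.3 and truncate them to $\xi_k^\circ=\xi_k\mathbf 1_{[-y_0,y_0]}$. Cauchy–Schwarz gives
$$
\big(F_{\xi_k}-F_{\xi_k^\circ}\big)^2(x)\le E(x):=\int_{|y|>y_0}\frac{\varphi(y-x)}{\sqrt{f(y)}}\,dy.
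$$
Since $\int E\,dG=\int_{|y|>y_0}\sqrt f\le C$, we have $\int F_{\xi_k^\circ}^2\,dG\le C$. Also $f\ge1$ on $[-y_0,y_0]$, so Lemma B.2 yields
$$
\int F_{\xi_k^\circ}^2\,dG'\le CD.\tag{5}
$$

For $|y|\ge y_0$ we have $f(y)^{-1/2}\le e^{(y^2-y_0^2)/4}$. Hence, for $0\le x\le x_1$,
$$
e^{x^2/2}E(x)\le\int_{y_0}^\infty e^{by-(y-y_0)^2/4}\,dy\le Ce^{by_0+b^2}=M^{O(\eta)}.
$$
Choose $\eta$ so that this is at most $M^{g/4}$. Then Lemma B.3 and the bound $F_{\xi_k}^2\le2F_{\xi_k^\circ}^2+2E$ give
$$
\sum_kF_{\xi_k^\circ}(x)^2\ge M^{g/3}e^{-x^2/2}\qquad\text{for }\mu\le x\le x_1.
$$
By (5), the near range contributes at most $M^{-g/3+o(1)}$. This proves (4).

In the original coordinates, take the threshold $t=\mu-\ell^{1/4}\ge z_0$. Splitting the integral at $x=2\sqrt\ell$ gives
$$
V_{G'}(t)\le\int_{x\ge\mu}e^{-(x-\ell^{1/4})^2/2}\,dG'\le M^{-c_2+o(1)}+M^{-1+o(1)}\le a,
$$
because $a=M^{-o(1)}$. Thus $t_j^+\le\mu-\ell^{1/4}$ on $\mathcal E$. The group's statistics are $\mathcal N(\mu,v)$, so with probability tending to one all but $o(M)$ of them exceed this threshold.

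**(ii): Impossibility.** First let $\tau>0$. By (2) and continuity, choose $s\in(0,1)$ with $\kappa(1+p(s))<1-s/2$. Put $m=C^{-1}M^{1-s/2}e^{-p(s)\mu^2/2}$. For all $\psi\in L^2(f)$ and $u=\psi*\varphi$, Lemma B.1 gives
$$
m\,|u(\mu)|\le\|u\|_{L^1(G)}+\|\psi\|_{L^2(f)}.
$$
Apply the Hahn–Banach theorem to the functional $(u,\psi)\mapsto m\,u(\mu)$ in $L^1(G)\oplus L^2(f)$. It provides $g_1,g_2$ with $\|g_1\|_\infty\le1$ and $\|g_2\|_{L^2(f)}\le1$ such that
$$
m\,u(\mu)=\int ug_1\,dG+\int\psi g_2f\qquad\text{for every }\psi.
$$
Equivalently, $m\varphi(\cdot-\mu)-f_{g_1G}=g_2f$.

For $\tau=0$, the same identity holds with $g_1=0$ and $m=\sqrt M\,e^{-\mu^2/2}$, by direct computation.

In both cases, the measure $\tilde G=(1-g_1/\ell)G+(m/\ell)\delta_\mu$ is nonnegative, and
$$
\mathsf H^2(G,\tilde G)\le\int\frac{(f_{\tilde G}-f)^2}f\le\ell^{-2}.
$$
In the original coordinates, $\tilde G$ has an atom of mass $m/\ell$ at $\theta=0$. At $t=\mu+\ell^{1/4}$, this gives
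$$
V_{\tilde G}(t)\ge(m/\ell)\,\bar\Phi(t)\ge M^{c_3}
$$
for some $c_3>0$, by the choice of $s$, or because $\kappa<1/4$ when $\tau=0$.

Apply Lemma A.5 with $A=\ell$, leaving the other groups unchanged. With probability $1-\alpha-o(1)$, only $o(M)$ positive declarations in the group have $Z_i\le t$. With probability tending to one, only $o(M)$ of its statistics exceed $t$. ∎

### B.4 Proof of Corollary 3.3

For each integer $k$ with $|k|\le\log K$, run the audited procedure with $J=1$ on the statistics $Z_i-\hat\theta_i-k$, at level $\alpha/(4\log K+2)$. Each declaration places $\theta_i$ in a half-line. Intersect these half-lines with the level-$\alpha/2$ Bonferroni intervals. A union bound gives simultaneous coverage.

Fix $\kappa>\kappa^*$ and let $k=\lceil\sqrt{2\kappa\log K}\rceil$. By Theorem 3.2(i) and its mirror image, all but $o(K)$ intervals lie in $[\hat\theta_i-k,\hat\theta_i+k]$.

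Conversely, fix $\kappa<\kappa^*$ and $\mu=\sqrt{2\kappa\log K}$. Given simultaneous intervals, declare $\theta_i-\hat\theta_i+\mu>0$ whenever interval $i$ lies strictly above $\hat\theta_i-\mu$. This is a valid procedure, so by Theorem 3.2(ii) it makes $o(K)$ declarations with probability $1-\alpha-o(1)$. The same holds for intervals lying strictly below $\hat\theta_i+\mu$. Hence, with probability $1-2\alpha-o(1)$, all but $o(K)$ intervals contain $[\hat\theta_i-\mu,\hat\theta_i+\mu]$.

Letting $\kappa\to\kappa^*$ from each side completes the proof. ∎
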